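# ON SUFFICIENT CONDITIONS FOR THE GUIGNARD CONSTRAINT QUALIFICATION IN PROGRAMS WITH VANISHING CONSTRAINTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel and Kanzow proved that a mathematical program with vanishing constraints (MPVC) satisfies the Guignard constraint qualification at every feasible point where MPVC-LICQ holds and, more generally, where MPVC-ACQ holds together with a partial independence assumption (A2). We give a short proof of both statements. The hypotheses provide a single vector $w$ such that, for each $d$ in the linearized cone and all large $t$, both $d+tw$ and $-tw$ are tangent to the feasible set. Since their sum is $d$, the Guignard condition follows. The argument uses no auxiliary programs, no multipliers and no theorem of the alternative.

**Key Words:** Mathematical programs with vanishing constraints, Guignard constraint qualification, Tangent cone, Linearized cone

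## 1 Introduction

The subject of this note is the *Mathematical Program with Vanishing Constraints* (MPVC)

$$\begin{array}{ll} \min & f(x) \\ \text{s.t.} & g_i(x) \le 0 \quad (i = 1, \ldots, m), \\ & h_j(x) = 0 \quad (j = 1, \ldots, p), \\ & H_i(x) \ge 0 \quad (i = 1, \ldots, l), \\ & G_i(x) H_i(x) \le 0 \quad (i = 1, \ldots, l), \end{array} \tag{1}$$

with continuously differentiable data $f,g_i,h_j,H_i,G_i:\mathbb R^n\to\mathbb R$. The model is due to Achtziger and Kanzow [1]. Its product constraints usually cause the stronger constraint qualifications to fail. The Karush-Kuhn-Tucker conditions are therefore obtained through the Guignard constraint qualification (GCQ) from [5].

Hoheisel and Kanzow [6] showed that GCQ follows from a linear independence condition called MPVC-LICQ [6, Theorem 4.3]. Their main theorem [6, Theorem 5.3] reaches the same conclusion from an Abadie-type condition, MPVC-ACQ, combined with an assumption (A2). The proofs follow earlier work on equilibrium constraints [12, 3]. They write the tangent cone as a union of polyhedral cones, one for each partition of the biactive indices, and describe the duals by Farkas' lemma. They then subtract the multiplier representations belonging to two opposite partitions and eliminate the unwanted multipliers by linear independence or by a dual form of (A2).

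Niederer, Hansknecht, Potschka and Kostina [10] recently carried this theory over to blocks of vanishing constraints, again starting from partitions and auxiliary programs. Their Theorem 12 requires only a Guignard-type condition in place of the Abadie-type one. Another approach goes through the calculus of regular normal cones, see Gfrerer and Outrata [4], Benko and Gfrerer [2], and Mehlitz [9]. The criterion in [4] uses a subspace that leaves a tangent cone invariant, an idea related to ours. Applied to the constraint map $(g,h,G,H)$, however, its nondegeneracy assumption amounts to MPVC-LICQ.

We verify GCQ by writing each linearized direction as a sum of two tangent directions. This principle was used by Krulikovski, Ribeiro and Sachine [8, Theorem 3.3] in the context of cardinality constraints. They treat separate linear constraints on $x$ and $y$, coupled only by $x_iy_i=0$, so that the splitting $(u,v)=(u,0)+(0,v)$ is available. Problem (1) has no such product structure. Our contribution is the splitting

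$$d=(d+tw)+(-tw),$$

where $w$ is just the sum of the vectors whose existence (A2) postulates. It reduces the main theorem of [6] to a check of signs, and the complete argument consists of Lemma 2.3 and the proof of Theorem 4.1. The only outside theorem we use is the inverse function theorem, and only for the MPVC-LICQ case.

Section 2 contains the definitions and the splitting lemma. Section 3 treats MPVC-LICQ, Section 4 proves the main theorem, and Section 5 adds some final remarks.

Throughout, $X$ is the feasible set of (1) and $x^*\in X$ is fixed. All gradients are evaluated at $x^*$. For $\mathcal C\subseteq\mathbb R^n$, we write $\mathcal C+\mathcal C:=\{a+b\mid a,b\in\mathcal C\}$, and $\mathcal C^*:=\{v\mid v^Td\ge0\ \ \forall d\in\mathcal C\}$ is the dual cone.

## 2 Preliminaries

We use the index sets of [6], namely

$$I_g:=\{i\mid g_i(x^*)=0\},\qquad I_+:=\{i\mid H_i(x^*)>0\},\qquad I_0:=\{i\mid H_i(x^*)=0\}.$$

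A second subscript records the sign of $G_i(x^*)$, so that $I_+=I_{+0}\cup I_{+-}$ and $I_0=I_{0+}\cup I_{00}\cup I_{0-}$.

The *tangent cone* $\mathcal T$ consists of all limits of quotients $(x^k-x^*)/t_k$ with $x^k\in X$ and $t_k\downarrow0$. The *linearized cone* $\mathcal L$ is obtained by linearizing the constraints of (1) that are active at $x^*$. The product $G_iH_i$ is active for $i\in I_0\cup I_{+0}$ and has gradient $G_i(x^*)\nabla H_i+H_i(x^*)\nabla G_i$. Hence

$$\begin{array}{rll} \mathcal L = \big\{ d \in \mathbb{R}^n \mid & \nabla g_i^T d \le 0 & (i \in I_g), \\ & \nabla h_j^T d = 0 & (j = 1, \ldots, p), \\ & \nabla H_i^T d = 0 & (i \in I_{0+}), \\ & \nabla H_i^T d \ge 0 & (i \in I_{00} \cup I_{0-}), \\ & \nabla G_i^T d \le 0 & (i \in I_{+0}) \big\}. \end{array} \tag{2}$$

This is a convex cone, and a first-order expansion of the active constraints gives $\mathcal T\subseteq\mathcal L$. The *MPVC-linearized cone* is

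$$\mathcal L_{MPVC}:=\big\{d\in\mathcal L\ \big|\ (\nabla H_i^Td)(\nabla G_i^Td)\le0\quad(i\in I_{00})\big\}. \tag{3}$$

**Definition 2.1** *The point $x^*$ satisfies*

*(a) GCQ if $\mathcal T^*=\mathcal L^*$;*

*(b) MPVC-ACQ if $\mathcal T=\mathcal L_{MPVC}$;*

*(c) MPVC-GCQ if $\mathcal T^*=\mathcal L_{MPVC}^*$.*

Conditions (b) and (c) come from [6, 7], and (b) clearly implies (c). As in [6], let

$$\beta^H:=\{i\in I_{00}\mid \nabla H_i^Td>0\text{ for some }d\in\mathcal L\}$$

be the set of biactive indices whose inequality in (2) is nonsingular. Both theorems will be derived through the following condition.

**(W)** There is a vector $w$ with $w\in\mathcal L$, $-w\in\mathcal L$ and $\nabla G_i^Tw<0$ for all $i\in\beta^H$.

**Remark 2.2** We have $\pm w\in\mathcal L$ exactly when $w$ is orthogonal to every gradient occurring in (2). The gradients $\nabla H_i$ with $i\in I_{00}$ occur there, while the gradients $\nabla G_i$ with $i\in I_{00}$ do not.

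The next lemma is the central step.

**Lemma 2.3** *If (W) holds, then $\mathcal L=\mathcal L_{MPVC}+\mathcal L_{MPVC}$ and $\mathcal L^*=\mathcal L_{MPVC}^*$.*

**Proof.** Let $d\in\mathcal L$. Choose $t\ge0$ so large that $u:=d+tw$ satisfies $\nabla G_i^Tu\le0$ for all $i\in\beta^H$. Both $u$ and $-tw$ lie in the convex cone $\mathcal L$. They also satisfy the product conditions in (3):

- For $i\in\beta^H$, we have $\nabla H_i^Tu\ge0$ and $\nabla G_i^Tu\le0$.
- For $i\in I_{00}\setminus\beta^H$, we have $\nabla H_i^Tu=0$ by (2) and the definition of $\beta^H$.
- For all $i\in I_{00}$, we have $\nabla H_i^T(-tw)=0$ because $\pm w\in\mathcal L$.

Thus $d=u+(-tw)\in\mathcal L_{MPVC}+\mathcal L_{MPVC}$. The opposite inclusion holds since $\mathcal L$ is a convex cone containing $\mathcal L_{MPVC}$. Finally, a linear function is nonnegative on $\mathcal L_{MPVC}$ if and only if it is nonnegative on $\mathcal L_{MPVC}+\mathcal L_{MPVC}$. □

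## 3 Guignard CQ under MPVC-LICQ

We start with the simpler of the two sufficient conditions from [6].

**Definition 3.1** *MPVC-LICQ holds at $x^*$ if the family*

$$\nabla g_i\ (i\in I_g),\quad \nabla h_j\ (j=1,\ldots,p),\quad \nabla H_i\ (i\in I_0),\quad \nabla G_i\ (i\in I_{+0}\cup I_{00}) \tag{4}$$

*is linearly independent.*

The list (4) contains the gradients of exactly those functions $g_i,h_j,H_i,G_i$ that vanish at $x^*$. For this reason, the textbook construction of feasible curves under LICQ (see [11, Chapter 12]) applies to (1) directly.

**Lemma 3.2** *If MPVC-LICQ holds at $x^*$, then $\mathcal L_{MPVC}\subseteq\mathcal T$.*

**Proof.** Let $c_1,\ldots,c_q$ be the functions whose gradients are listed in (4). Add affine functions $c_{q+1},\ldots,c_n$ vanishing at $x^*$ such that $\nabla c_1,\ldots,\nabla c_n$ is a basis of $\mathbb R^n$. By the inverse function theorem, $\Phi:=(c_1,\ldots,c_n)$ maps a neighbourhood of $x^*$ diffeomorphically onto a neighbourhood of $0$. Given $d\in\mathcal L_{MPVC}$, put $x(s):=\Phi^{-1}(s\,\Phi'(x^*)d)$ for small $|s|$. Then

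$$x(0)=x^*,\qquad x'(0)=d,\qquad c_k(x(s))=s\,\nabla c_k^Td\quad(k=1,\ldots,q).$$

Let $s>0$ be so small that those functions $g_i,H_i,G_i$ which are nonzero at $x^*$ have the same sign at $x(s)$ as at $x^*$. By (2), the point $x(s)$ then satisfies all constraints $g_i\le0$, $h_j=0$ and $H_i\ge0$. It also satisfies $G_iH_i\le0$, because

- $H_i(x(s))=0$ for $i\in I_{0+}$,
- $G_i(x(s))\le0$ for $i\in I_{0-}\cup I_+$,
- $G_i(x(s))H_i(x(s))=s^2(\nabla G_i^Td)(\nabla H_i^Td)\le0$ for $i\in I_{00}$.

Hence $x(s)\in X$ for all small $s>0$, and $d=x'(0)\in\mathcal T$. □

This gives the first of the two results, [6, Theorem 4.3].

**Theorem 3.3** *If MPVC-LICQ holds at the feasible point $x^*$, then $\mathcal L=\mathcal T+\mathcal T$, and GCQ holds at $x^*$.*

**Proof.** By linear independence, there is a vector $w$ which satisfies $\nabla G_i^Tw=-1$ for $i\in I_{00}$ and is orthogonal to the other members of (4). By Remark 2.2, condition (W) holds. Since $\mathcal L_{MPVC}\subseteq\mathcal T\subseteq\mathcal L$ by Lemma 3.2, both assertions follow from Lemma 2.3. □

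## 4 Guignard CQ under Weaker Conditions

We turn to the main theorem of [6]. Its proof does not use the results of Section 3. The assumption it requires, with its original label, is the following.

**(A2)** For each $k\in\beta^H$, there is a vector $d^{k}$ with

$$\begin{array}{ll} \nabla G_k^Td^{k}<0, & \\ \nabla g_i^Td^{k}=0 & (i\in I_g),\\ \nabla h_j^Td^{k}=0 & (j=1,\ldots,p),\\ \nabla H_i^Td^{k}=0 & (i\in I_0),\\ \nabla G_i^Td^{k}=0 & (i\in (I_{+0}\cup I_{00})\setminus\{k\}). \end{array}$$

The next statement contains [6, Theorem 5.3]. As in [10, Theorem 12], the Guignard-type condition is enough.

**Theorem 4.1** *Let (A2) hold at the feasible point $x^*$, together with MPVC-ACQ or merely MPVC-GCQ. Then GCQ holds at $x^*$. Under (A2) and MPVC-ACQ, we also have $\mathcal L=\mathcal T+\mathcal T$.*

**Proof.** Put $w:=\sum_{k\in\beta^H}d^{k}$, with $w=0$ if $\beta^H=\emptyset$. This vector is orthogonal to all gradients in (2), and $\nabla G_i^Tw=\nabla G_i^Td^{i}<0$ for $i\in\beta^H$. So (W) holds, and Lemma 2.3 gives

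$$\mathcal L^*=\mathcal L_{MPVC}^*=\mathcal T^*.$$

If $\mathcal T=\mathcal L_{MPVC}$, the same lemma gives $\mathcal L=\mathcal T+\mathcal T$. □

We also recover the criterion of [6, Corollary 5.5]. Recall that *partial MPVC-LICQ* holds at $x^*$ if, in every vanishing linear combination of the family (4), the coefficients of $\nabla G_i$, $i\in I_{00}$, are zero.

**Corollary 4.2** *If partial MPVC-LICQ holds at $x^*$, together with MPVC-ACQ or merely MPVC-GCQ, then GCQ holds at $x^*$.*

**Proof.** Let $k\in\beta^H$. By assumption, $\nabla G_k$ is not in the span of the other members of (4), so its component $r$ orthogonal to that span is nonzero. Then $d^{k}:=-r$ meets the requirements of (A2), and Theorem 4.1 applies. □

The proof of Theorem 4.1 uses (A2) only to obtain (W), so the theorem remains true with (W) in place of (A2). The following example shows that this hypothesis is strictly weaker.

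**Example 4.3** In $\mathbb R^3$, take $m=p=0$, $l=2$, $x^*=0$ and

$$H_1(x)=x_1,\qquad H_2(x)=x_2,\qquad G_1(x)=G_2(x)=x_3.$$

Then $\mathcal L=\{d\mid d_1\ge0,\ d_2\ge0\}$ and $\beta^H=I_{00}=\{1,2\}$. The feasible set is a closed cone equal to $\mathcal L_{MPVC}$, so MPVC-ACQ holds. Assumption (A2) fails because $\nabla G_1=\nabla G_2$. However, (W) holds with $w=(0,0,-1)^T$, and GCQ follows.

## 5 Final Remarks

Both sufficient conditions of Hoheisel and Kanzow work for the same reason. They put a line $\mathbb Rw$ (trivial if $w=0$) inside $\mathcal L_{MPVC}$ such that every element of $\mathcal L$ can be moved into $\mathcal L_{MPVC}$ parallel to that line.

Lemma 2.3 and Theorem 4.1 require no independence among the gradients $\nabla H_i$. They therefore also cover problems in which one function $H_i$ controls several vanishing constraints, as in [10]. It suffices to repeat that function in (1), which changes neither $X$ nor $\mathcal L$.
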